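# Learning Halfspaces on the Boolean Cube with $\tilde O(n+1/\varepsilon)$ Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many membership queries are needed to learn a halfspace over $\{-1,1\}^n$ to error $\varepsilon$ under the uniform distribution. The weights are arbitrary and every query must be a point of the cube. To our knowledge, the best previous upper bound was the $O(n/\varepsilon)$ of passive learning. We give a polynomial-time proper learner that makes $(n+1/\varepsilon)\,\mathrm{polylog}(n/\varepsilon)$ queries, nearly matching a lower bound of $\Omega(n+1/\varepsilon)$. The upper bound extends to every unknown distribution of polynomially bounded density, whereas some distributions require $\Omega(n/(\varepsilon\log(1/\varepsilon)))$ queries. The algorithm builds on the witness technique for dueling teams of Cohen, Schmidt-Kraepelin and Mansour (2021).

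## 1 Introduction

Learning a halfspace from labeled data is one of the oldest problems in learning theory. In the passive model the learner receives random examples, and $O(n/\varepsilon)$ of them suffice for error $\varepsilon$ in dimension $n$ (Blumer et al., 1989; Hanneke, 2016).

Most of these labels are wasted. Once the error is close to $\varepsilon$, a misclassified example arrives only every $1/\varepsilon$ draws, and about $n$ of them are needed to correct $n$ weights. This motivates *membership queries* (Angluin, 1988), which let the learner choose the points to be labeled. On continuous domains the savings are well understood. Under the Gaussian distribution, for example, the product of $n$ and $1/\varepsilon$ can be replaced by roughly their sum, even with label noise (Diakonikolas, Kane and Ma, 2024).

In this work we study the discrete case, in which both examples and queries are points of $\{-1,1\}^n$. This is the situation whenever the coordinates are yes-or-no decisions, such as which players join a team. The learner cannot approach the separating hyperplane by moving a coordinate halfway.

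Consider, for a hidden $a\in\{-1,1\}^k$ with $k<n$, the halfspace
$$f_a(x)=\mathrm{sign}\Big((k-1)x_n-\sum_{i\le k}a_ix_i\Big).\tag{1}$$
It equals $x_n$ except on a $2^{-k}$ fraction of the cube, and a query that misses this set excludes only one value of $a$. So a single error of a hypothesis can cost about $1/\varepsilon$ queries to find, even for a balanced halfspace through the origin. The question is how many times this price must be paid.

Our main result is that it must be paid only polylogarithmically many times. Hence the query complexity is $\tilde\Theta(n+1/\varepsilon)$ throughout the range $2^{-n}\le\varepsilon\le\varepsilon_0$, for a constant $\varepsilon_0$. At $\varepsilon=1/n$, the upper bound drops from quadratic to nearly linear. There are two obstacles. First, the target may have no points near its hyperplane, so localizing around the hyperplane need not help. Second, the weights may live on many scales, so a random perturbation of a counterexample may destroy it.

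We take our approach from the dueling teams problem of Cohen, Schmidt-Kraepelin and Mansour (2021). Their learner cannot compare two players directly and needs a *witness*, a choice of teammates for which exchanging the two players changes an outcome. Witnesses can be rare. Their key observation is that a witness, once found by binary search, can be turned into many others by exchanging players. They cannot control which relation is uncovered next, but they make progress until few players remain.

We treat counterexamples in the same way. We first show that a typical counterexample survives the resampling of a block of coordinates, and that such blocks cover almost all coordinates. A binary search then turns one counterexample into nearly linearly many labeled points. From these we compute a *cut*, which is a short vector separating the target from the hypothesis. If the cut is shallow, the same points reveal a low-dimensional subspace close to the target. We show that polylogarithmically many cuts suffice.

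Section 2 defines the problem, Section 3 introduces witnesses, Section 4 turns witnesses into cuts, and Section 5 presents the learner. Section 6 contains lower bounds and a discussion. Formal algorithms and full proofs are in Appendices A–D.

### 1.1 Related Work

**Continuous distributions.** For halfspaces through the origin under isotropic log-concave distributions, the label complexity of active learning is logarithmic in $1/\varepsilon$ (Balcan and Long, 2013). The closest work to ours is by Diakonikolas, Kane and Ma (2024). They learn Gaussian halfspaces of bias $p$ with $\tilde O(\min\{1/p,1/\varepsilon\}+n\,\mathrm{polylog}(1/\varepsilon))$ membership queries, and they too query around a few rare examples. Their method relies on Gaussian geometry. By (1), their bound is false on the cube. They tolerate label noise, which we do not consider.

**Queries outside the domain.** If all of $\mathbb R^n$ may be queried, nearly optimal bounds are known for arbitrary point sets (Hopkins et al., 2020); see also Wang and Dughmi (2026). Without this power, a learner may have to query every point (Dasgupta, 2004). Black et al. (2025) avoid this barrier by restricting the normal vector to a known finite set. We place no restriction on it.

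**Exact learning on the cube.** Exact identification needs exponentially many queries, even for weights in $\{-1,0,1\}$ (Abboud et al., 1999). For weights in $\{0,\dots,t\}$, $n^{O(t)}$ queries suffice (Abasi, Abdi and Bshouty, 2014).

**Techniques.** Our subroutines *Uncover* and *NewCut* are named after their counterparts in Cohen et al. (2021), although we use none of their theorems. Running the ellipsoid method on counterexamples goes back to Maass and Turán (1994), and averaged counterexamples appear in Blum et al. (1998). Lemma 1 is in the spirit of Diakonikolas and Servedio (2009) and De et al. (2014), and its proof uses the decomposition of Frank and Tardos (1987). Lemma 4 combines the standard level-1 inequality for dense sets with barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 The Halfspace Learning Problem

Let $n\ge2$, $Q=\{-1,1\}^n$ and $[i]=\{1,\dots,i\}$. For $x\in Q$ we write $\bar x=(1,x)\in\mathbb R^{n+1}$, with coordinates $0,\dots,n$. A vector $g\in\mathbb R^{n+1}$ defines the *halfspace* $h_g(x)=\mathrm{sign}(g\cdot\bar x)$, where $\mathrm{sign}(0)=1$. We write $g_F$ for the restriction of $g$ to the coordinates in $F$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Norms and distances are Euclidean unless marked otherwise.

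There is an unknown halfspace $f$ and an unknown distribution $\mathcal D$ on $Q$. A *random example* is a pair $(x,f(x))$ with $x\sim\mathcal D$. A *membership query* returns $f(x)$ for a chosen $x\in Q$. Given $\varepsilon,\delta\in(0,1/2]$, the learner must output, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\varepsilon$. Running times count arithmetic operations. We treat eigendecompositions, linear programs and convex quadratic programs as polynomial-time primitives.

**Smoothness:** We assume that $\mathcal D$ is *$\kappa$-smooth* for a known $\kappa\ge1$, meaning that $\mathcal D(x)\le\kappa2^{-n}$ for all $x$. The uniform distribution is the case $\kappa=1$. There, an example can be simulated by one query.

We set
$$L=\Big\lceil C_0\ln\frac{n\kappa}{\varepsilon\delta}\Big\rceil,\qquad \tau=e^{-L},$$
where $C_0$ is a large absolute constant. In particular, $L\ge\ln n$ and $L$ exceeds any constant we need. No constant hidden in $O(\cdot)$ depends on $C_0$.

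**Choice of weights:** Many vectors represent $f$. For the analysis we choose one whose margin is rarely tiny.

**Lemma 1.** *There is $\gamma=e^{-O(L^3)}\le 1$, depending only on $n$ and $L$, with the following property. Every halfspace equals $h_w$ for some $w$ such that $\|w\|_1\le1$, $w\cdot\bar x\neq0$ for all $x\in Q$, and $\Pr[|w\cdot\bar x|<\gamma]\le\tau$ for uniform $x\in Q$.*

We fix such a $w$ for $f$ and put $\zeta=\gamma/n$.

## 3 Witnesses: Counterexamples That Can Be Moved

Fix a hypothesis $g$ with $\|g\|\le1$. A *counterexample* is a point $x$ with $h_g(x)\ne f(x)$. It satisfies
$$f(x)\,g\cdot\bar x=-|g\cdot\bar x|.\tag{2}$$
We want to resample coordinates of $x$ while almost preserving $g\cdot\bar x$.

Let $\mathcal S=\{2^j\zeta: j=0,1,\dots\}\cap[0,2\sqrt{n+1}]$, so that $|\mathcal S|=O(L^3)$. The *scale* $s(x)$ is the least $s\in\mathcal S$ with $|g\cdot\bar x|\le s$. For $s\in\mathcal S$ and $F\subseteq[n]$, define the *cell*
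$$C_s(x,F)=\Big\{y\in Q:\ y_i=x_i\text{ for }i\notin F,\ \ \big\lfloor \tfrac ns\, g_F\cdot y_F\big\rfloor=\big\lfloor \tfrac ns\, g_F\cdot x_F\big\rfloor\Big\},$$
and let $C(x,F)=C_{s(x)}(x,F)$. Membership in a cell can be decided without queries. By construction,
$$s(x)\le2|g\cdot\bar x|+\zeta,\qquad |g\cdot\bar y-g\cdot\bar x|\le s(x)/n\quad\text{for all }y\in C(x,F).\tag{3}$$
We write $p_x(F)$ for the fraction of points $y\in C(x,F)$ with $f(y)=f(x)$.

Let $K=32L$ and $T=16KL$. A *random block* contains each element of $[n]$ independently with probability $1/K$. Let $J_1,\dots,J_T$ be independent random blocks.

**Definition 1.** A point $x$ is *regular* for $g$ and $J_1,\dots,J_T$ if the following hold.

- **(W1)** $|w\cdot\bar x|\ge\gamma$.
- **(W2)** $|C(x,F)|\ge\tau2^{|F|}$ for all sets $F=J_t\cup[i]$ with $t\in[T]$ and $0\le i\le n$.
- **(W3)** The blocks $J_t$ with $p_x(J_t)\ge1/8$ cover all but at most $16K$ elements of $[n]$.

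A *witness* is a regular counterexample.

Counterexamples may be rare, but irregular points are much rarer.

**Lemma 2.** *Fix $g$, and let $x\in Q$ be uniform and independent of the blocks. Then $x$ is regular with probability $1-O(n^2L^5\tau)$.*

*Proof sketch.* The main point is (W3). If $p_x(J)<1/8$, then $x$ lies in the top eighth of its cell, ordered by $f(x)\,w_J\cdot x_J$. For a fixed label and scale, these events are independent across disjoint blocks. So, for almost every $x$, at least half of all blocks can be resampled. We cannot choose which ones. However, while many coordinates are uncovered, most blocks contain their share of them, so some usable block does too. ∎

## 4 From Witnesses to Cuts

A counterexample yields the vector $f(x)\bar x$, which separates $w$ from $g$. This vector has length $\sqrt{n+1}$, and it may say little about the direction of $w$. We now replace it with a vector of length $O(\sqrt L)$. In the definition below, $R=O(\sqrt L)$, $d=O(L^3)$ and $\Lambda=O(L^4)$ are parameters, all at least $1$, that are fixed by the proof of Theorem 3.

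**Definition 2.** A *cut* for $g$ is a vector $z\in\mathbb R^{n+1}$ together with a subspace $Z\subseteq\mathbb R^{n+1}$ such that the following hold.

- **(C1)** $\|z\|\le R$ and $\dim Z\le d$.
- **(C2)** $g\cdot z\le\zeta$ and $w\cdot z\ge4\zeta$.
- **(C3)** $\mathrm{dist}(w,Z)\le\Lambda\,w\cdot z$.

Condition (C3) makes every cut useful. Either $w\cdot z$ is large, or $Z$ almost contains $w$.

**Theorem 3.** *Given $g$, the blocks and a witness, NewCut makes $O(nL^5)$ membership queries and returns a cut for $g$ with probability $1-O(nL^5\tau)$. It runs in time $\mathrm{poly}(n,1/\tau)$.*

The algorithm combines two subroutines.

**The Uncover Subroutine.** Let $J$ be a block with $p_x(J)\ge1/8$. We release the other coordinates one at a time, along the chain $J\subseteq J\cup[1]\subseteq\dots\subseteq[n]$. One possibility is that the label $f(x)$ is still common in the last cell. Otherwise, binary search finds consecutive sets $F\subseteq F'$ such that $f(x)$ is common in $C(x,F)$ and $-f(x)$ is common in $C(x,F')$. We sample points with these labels and subtract the two means. The frozen coordinates cancel, and what remains are means of dense subsets of a cube, which are short.

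**The Enclose Subroutine.** The same sample provides the subspace. A dense subset of the cube can be flat in only few directions. So if it lies close to a hyperplane, it nearly determines the normal vector, up to these few dimensions. Let $M=C_1nL^3$ for a large absolute integer constant $C_1$.

**Lemma 4.** *Let $m\le n$ and $A\subseteq\{-1,1\}^m$ with $|A|\ge e^{-2L}2^m$. Given independent uniform points $y^1,\dots,y^{2M}\in A$, Enclose computes a subspace $Z\subseteq\mathbb R^m$ in polynomial time. With probability at least $1-3\tau$:*

1. *The mean of the points has norm $O(\sqrt L)$.*
2. *$\dim Z=O(L)$, and for all $a_0\in\mathbb R$ and $a\in\mathbb R^m$ with $\|a\|_1\le1$,*
$$\mathrm{dist}(a,Z)\le O(L^2)\Big(\zeta+\frac1{2M}\sum_{j=1}^{2M}|a_0+a\cdot y^j|\Big).$$

**The NewCut Subroutine.** One call to Uncover gives information only about the released coordinates. NewCut therefore calls it for every block and averages the resulting vectors. By (W3), few coordinates are never released, and we add their unit vectors to the subspace. Finally, adding a small multiple of $f(x)\bar x$ pays for the rounding in the definition of the cells.

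## 5 The Learning Algorithm

We can now state our main result.

**Theorem 5.** *For every halfspace $f$ and every $\kappa$-smooth distribution, LearnHalfspace outputs a halfspace of error at most $\varepsilon$ with probability at least $1-\delta$. It uses $L^{O(1)}/\varepsilon$ random examples and $nL^{O(1)}$ membership queries, where $L=O(\log\frac{n\kappa}{\varepsilon\delta})$, and runs in time $\mathrm{poly}(n,\kappa,1/\varepsilon,1/\delta)$.*

*In particular, $(n+1/\varepsilon)\,\mathrm{polylog}(n/(\varepsilon\delta))$ membership queries suffice under the uniform distribution.*

We can afford only polylogarithmically many cuts, so we cannot run a cutting-plane method in $\mathbb R^{n+1}$. Instead, the algorithm maintains a subspace $V$ of polylogarithmic dimension and works in phases. Each phase either finds a good hypothesis in $V$ or brings $V$ closer to $w$. We set
$$\alpha=\frac1{128\Lambda^2R^2},\qquad P=1+\Big\lceil\frac1\alpha\ln\frac R{\zeta\tau}\Big\rceil,\qquad D=1+P(d+1),\qquad N=1+\Big\lceil4D^2\ln\frac{2R}\zeta\Big\rceil.$$
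There are at most $P$ phases, $\dim V$ never exceeds $D$, and each phase has at most $N$ steps.

**Searching a subspace.** A phase runs the ellipsoid method inside $V$. It tests the current center on $\lceil L/\varepsilon\rceil$ examples. It outputs the center if it makes no error, and calls NewCut otherwise. We call a phase *complete* if it ends without an output and every call to NewCut in it returns a cut.

**Lemma 6.** *Let $(z_j,Z_j)$ be the cuts of a complete phase. There are convex weights $\lambda_j$ such that $z^*=\sum_j\lambda_jz_j$ satisfies $\|\Pi_Vz^*\|\le2\zeta$.*

**Enlarging the subspace.** Adding every $Z_j$ to $V$ would multiply its dimension in each phase. We add only $z^*$ and one subspace $Z_j$, drawn with probability $\lambda_j$. Let $V'$ be the result.

**Lemma 7.** *After a complete phase, $\mathrm{dist}(w,V)\ge2\zeta/R$ and*
$$\mathbb E[\mathrm{dist}(w,V')]\le(1-\alpha)\,\mathrm{dist}(w,V),$$
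*where the expectation is over the choice of $j$.*

*Proof sketch (of Theorem 5).* The rate $\alpha$ does not depend on $\dim V$. The distance from $w$ to $V$ starts at most at $1$, shrinks geometrically in expectation, and is at least $2\zeta/R$ whenever a phase is complete. So $P$ complete phases are unlikely, and some hypothesis passes its test. At most $PN=L^{O(1)}$ hypotheses are tested. ∎

## 6 Extensions and Discussion

**Lower Bounds.** Both terms in Theorem 5 are necessary. The argument is standard, and we include it for completeness. Below, $\varepsilon_0>0$ is an absolute constant, $n$ is sufficiently large, and examples count as queries.

**Theorem 8.** *Let $2^{-n}\le\varepsilon\le\varepsilon_0$. Learning halfspaces to error $\varepsilon$ under the uniform distribution, with probability $2/3$, requires $\Omega(n+1/\varepsilon)$ queries. This holds even for halfspaces through the origin.*

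**Arbitrary Distributions.** The smoothness assumption cannot be dropped. Without it, membership queries save at most a logarithmic factor over passive learning.

**Theorem 9.** *Let $2^{-n/2}\le\varepsilon\le\varepsilon_0$. There is a distribution on $Q$, known to the learner, under which learning halfspaces to error $\varepsilon$ with probability $2/3$ requires $\Omega(n/(\varepsilon\log(1/\varepsilon)))$ queries.*

**Open Questions.** Our proof gives $O(nL^{50})$ queries and $O(L^{46}/\varepsilon)$ examples. We have not optimized these exponents, and the improvement over passive learning is asymptotic. It would be interesting to know whether $O(n\log(1/\varepsilon)+1/\varepsilon)$ queries suffice under the uniform distribution. We also leave open adversarial label noise and strongly biased product distributions.

# Appendix

## A Proofs of Sections 2 and 3

We use Dirichlet's theorem. For any $k$ reals and any integer $q_0\ge1$, there is an integer $1\le q\le q_0^k$ such that $q$ times each of the reals is within $1/q_0$ of an integer.

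**Proof of Lemma 1.** Put
$$m=n+1,\quad k=2L,\quad q_0=8km,\quad \rho=\frac{q_0^{-k}}{8m},\quad \xi=\frac\rho m.$$
Let $X$ be uniform on $\{-1,1\}^m$. Call $a'$ a *copy* of $a\in\mathbb R^m$ if $\|a'\|_1\le1$, the support of $a'$ is contained in that of $a$, and for every $X$ the numbers $a\cdot X$ and $a'\cdot X$ are both positive, both negative or both zero.

We prove by induction on $j\in\{0,\dots,k\}$ that every $a$ has a copy $a'$ with
$$\Pr[\,0<|a'\cdot X|<\xi^j\,]\le2^{-j}.\tag{4}$$
If $j=0$ or $a=0$, a rescaling of $a$ works. Otherwise, rescale so that $\|a\|_\infty=|a_r|=1$ for some $r$. If $\Pr[|a\cdot X|\le\rho]\le2^{-k}$, then $a'=a/m$ works. So assume that this probability exceeds $2^{-k}$.

Call a set $I$ of coordinates *separated* if $|e\cdot a|>\rho$ for every nonzero $e\in\{-1,0,1\}^m$ supported on $I$. The set $\{r\}$ is separated. Extend it to a maximal separated set $I$. For each setting of the coordinates outside $I$, at most one $X$ has $|a\cdot X|\le\rho$, because two such points would differ by $2e$ with $|e\cdot a|\le\rho$. Hence $|I|<k$. By maximality, every $a_i$ is within $\rho$ of a $\{-1,0,1\}$-combination of the entries of $a_I$.

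Apply Dirichlet's theorem to the entries of $a_I$. For the resulting $q\le q_0^k$, every $qa_i$ is within $k/q_0+q_0^k\rho=1/(4m)$ of an integer. Rounding to the nearest integers gives
$$qa=p+b,\qquad p\in\mathbb Z^m,\quad\|p\|_\infty\le q,\quad\|b\|_1\le1/4,\quad p_r\ne0,\quad b_r=0.$$
The supports of $p$ and $b$ lie in that of $a$. Let $b'$ be a copy of $b$ satisfying (4) for $j-1$, and set
$$a'=\frac{p+b'/2}{2mq_0^k}.$$
Then $\|a'\|_1\le1$, and there are two cases for $X$.

- If $p\cdot X\ne0$, both $a\cdot X$ and $a'\cdot X$ have the sign of $p\cdot X$, and $|a'\cdot X|\ge1/(4mq_0^k)\ge\xi$.
- If $p\cdot X=0$, they are positive multiples of $b\cdot X$ and $b'\cdot X$, respectively, and $|a'\cdot X|\ge\xi|b'\cdot X|$.

So $a'$ is a copy of $a$. Moreover, the event in (4) implies both $0<|b'\cdot X|<\xi^{j-1}$ and $p\cdot X=0$. The former has probability at most $2^{-(j-1)}$ and does not involve $X_r$. Given the other coordinates, the latter holds for at most one value of $X_r$. This proves (4).

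Now represent $f$ by a vector $a$ with $a\cdot\bar x\ne0$ on $Q$, increasing the constant term slightly if necessary. Let $w$ be its copy for $j=k$, and let $\gamma=\xi^k$. By symmetry, $|w\cdot\bar x|$ and $|w\cdot X|$ have the same distribution. Finally, $2^{-k}\le\tau$ and $\ln(1/\gamma)=O(k^2\ln(km))=O(L^3)$. ∎

**Proof of Lemma 2.** Condition (W1) fails with probability at most $\tau$ by Lemma 1.

*Condition (W2).* Fix $F$, a scale $s$, and the coordinates of $x$ outside $F$. If $s(x)=s$, then $g_F\cdot x_F$ lies in a fixed interval of length $2s$. So $x$ lies in one of at most $2n+1$ fixed cells. A cell with fewer than $\tau2^{|F|}$ points contains $x$ with conditional probability less than $\tau$. Summing over $s$ and the $T(n+1)$ sets $F$, the failure probability is at most $|\mathcal S|\,T(n+1)(2n+1)\tau=O(n^2L^5\tau)$.

*Condition (W3).* Fix $s\in\mathcal S$ and $\sigma\in\{-1,1\}$. Call $J$ *stuck at $x$* if less than $1/8$ of the points $y\in C_s(x,J)$ satisfy
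$$\sigma\,w_J\cdot y_J\ge\sigma\,w_J\cdot x_J.$$
For fixed $J$, this event depends only on $x_J$. It has probability at most $1/8$. Indeed, if a cell has stuck points, take one that minimizes $\sigma\,w_J\cdot x_J$. All stuck points of the cell have at least this value, so they form less than $1/8$ of the cell.

For a fixed partition of $[n]$ into $K$ possibly empty parts, the parts are stuck independently. By Hoeffding's inequality, at least a quarter of them are stuck with probability at most $e^{-K/32}=\tau$.

Let $\beta(x)$ be the probability that a random block is stuck at $x$. Form a random partition by assigning each coordinate independently to a uniform part. Each part is distributed as a random block, so the expected fraction of stuck parts is $\beta(x)$. If $\beta(x)>1/2$, this fraction is at least $1/4$ with probability at least $1/3$. Therefore $\Pr_x[\beta(x)>1/2]\le3\tau$.

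By a union bound, except with probability $6|\mathcal S|\tau$ we have $\beta(x)\le1/2$ for all $s$ and $\sigma$. Fix such an $x$, and take $s=s(x)$ and $\sigma=f(x)$. If $J$ is not stuck, at least $1/8$ of its cell has $\sigma\,w\cdot\bar y\ge\sigma\,w\cdot\bar x>0$, so $p_x(J)\ge1/8$.

Let $U_t$ be the set of coordinates not covered by the non-stuck blocks among $J_1,\dots,J_t$. Suppose that $|U_t|\ge16K$. By the Chernoff bound, $|J_{t+1}\cap U_t|<|U_t|/(2K)$ has probability at most $e^{-2}<1/4$. So with probability at least $1/4$, the block $J_{t+1}$ is not stuck and covers a $1/(2K)$ fraction of $U_t$. Hence $Y_t=|U_t|\cdot\mathbf 1[|U_t|\ge16K]$ satisfies
$$\mathbb E[Y_T]\le n\Big(1-\frac1{8K}\Big)^T\le ne^{-2L}\le\tau.$$
By Markov's inequality, (W3) fails for this $x$ with probability at most $\tau$. ∎

## B Algorithms and Proofs of Section 4

We use three published results.

- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). There is $c>0$ such that, for every orthogonal projection $\Pi$ of rank $k$ and uniform $X\in\{-1,1\}^m$, we have $\Pr[\|\Pi X\|^2\le k/2]\le2e^{-ck}$.
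- **Matrix Bernstein inequality** (Tropp, 2012). Let $W_j$ be independent centered symmetric $m\times m$ matrices with $\|W_j\|\le b$ and $\|\sum_j\mathbb EW_j^2\|\le v$. Then $\Pr[\|\sum_jW_j\|\ge t]\le2m\exp(-t^2/(2v+2bt/3))$.
- **Barycentric spanners** (Awerbuch and Kleinberg, 2008). Let a compact set span $\mathbb R^k$. With $\mathrm{poly}(k)$ linear optimizations over it, one can find $k$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

**Algorithm 1: Enclose$(y^1,\dots,y^{2M})$**

1. Let $\Delta_j=(y^{2j-1}-y^{2j})/2$ for $j\in[M]$, and let $\hat\Gamma=\frac1M\sum_j\Delta_j\Delta_j^\top$.
2. Let $H$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue at least $1/32$.
3. Let $\nu(a)=\frac1M\sum_j|a\cdot\Delta_j|$ and $\mathcal B=\{a:\nu(a)+\zeta\|a\|_1\le1\}$.
4. Find $b_1,\dots,b_\ell\in\mathcal B$ whose projections form a barycentric spanner of $\Pi_{H^\perp}\mathcal B$, where $\ell=\dim H^\perp$.
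5. Return $Z=\mathrm{span}(b_1,\dots,b_\ell)$.

The set $\mathcal B$ is the unit ball of a norm, and optimizing over it is a linear program of polynomial size. So step 4 is well defined and efficient.

**Proof of Lemma 4.** The case $m=0$ is trivial. Let $Y$ be uniform on $A$, with mean $\mu$ and covariance matrix $\Sigma$.

*The mean.* Since $A$ has density at least $e^{-2L}$, every unit vector $a$ satisfies
$$\mathbb Ee^{\theta a\cdot Y}\le e^{2L+\theta^2/2},\qquad\Pr[|a\cdot Y|\ge t]\le2e^{2L-t^2/2}.$$
The first bound with $\theta=2\sqrt L$ and Jensen's inequality give $\|\mu\|\le2\sqrt L$. The second gives $\mathbb E(a\cdot Y)^2=O(L)$ and $\mathbb E(a\cdot Y)^4=O(L^2)$. By Hoeffding's inequality, the sample mean is within $1/\sqrt n$ of $\mu$ in every coordinate, except with probability $2ne^{-M/n}\le\tau$. This proves part 1.

*There are few flat directions.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $1/8$, and let $k$ be its rank. Then $\mathbb E\|\Pi Y\|^2\le k/8+4L$. If $k\ge32L$, this is at most $k/4$, so at least half of $A$ satisfies $\|\Pi y\|^2\le k/2$. The Hanson–Wright inequality then gives $e^{-2L}/2\le2e^{-ck}$. In either case, $k=O(L)$.

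Let $\Gamma=\mathbb E\Delta_1\Delta_1^\top=\Sigma/2$. We have $\|\Delta_j\|^2\le n$ and $\|\Gamma\|=O(L)$. Apply the matrix Bernstein inequality with $b=n$, $v=O(MnL)$ and $t=M/64$. Except with probability $\tau$, it gives $\|\hat\Gamma-\Gamma\|\le1/64$. Assume this from now on. Every unit vector $a\in H^\perp$ then has $a^\top\Sigma a\le3/32<1/8$, so $\ell\le k=O(L)$.

*The other directions are wide.* For a unit vector $a\in H$, the variable $W=a\cdot\Delta_1$ has $\mathbb EW^2\ge1/64$ and $\mathbb EW^4=O(L^2)$. By Hölder's inequality,
$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{2c'}L$$
for an absolute constant $c'>0$.

Let $G=\sup_{\|a\|\le1}(\mathbb E|a\cdot\Delta_1|-\nu(a))$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb EG\le2\,\mathbb E\Big\|\frac1M\sum_j\epsilon_j\Delta_j\Big\|\le2\sqrt{n/M},$$
where the $\epsilon_j$ are independent uniform signs. Changing one $\Delta_j$ changes $G$ by at most $\sqrt n/M$. By the bounded differences inequality, $G\le3\sqrt{nL/M}$ except with probability $\tau$. For large $C_1$ this is at most $c'/L$. Therefore
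$$\nu(a)\ge c'\|a\|/L\qquad\text{for all }a\in H.\tag{5}$$

*The subspace.* Let $a\in\mathcal B$. By step 4 there are $\theta_i\in[-2,2]$ with $a'=a-\sum_i\theta_ib_i\in H$. Since $\nu$ is a seminorm, $\nu(a')\le1+2\ell$. By (5),
$$\mathrm{dist}(a,Z)\le\|a'\|\le(1+2\ell)L/c'=O(L^2).$$
By homogeneity, $\mathrm{dist}(a,Z)\le O(L^2)(\nu(a)+\zeta\|a\|_1)$ for every $a$. Part 2 follows because
$$|a\cdot\Delta_j|\le\tfrac12\big(|a_0+a\cdot y^{2j-1}|+|a_0+a\cdot y^{2j}|\big).\qquad∎$$

We turn to the other two subroutines. Write $\sigma=f(x)$. They use three operations.

- To *draw* from $C(x,F)$, resample $x_F$ uniformly until the result lies in the cell. Abort after $\lceil L/\tau\rceil$ failures.
- To *test* $F$, draw and query $1024L$ points of $C(x,F)$. Declare $F$ *high* if at least a $3/32$ fraction have label $\sigma$, and *low* otherwise.
- To *collect* a label from $F$, draw and query $64M$ fresh points of $C(x,F)$. Keep the first $2M$ with that label, and abort if there are fewer.

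**Algorithm 2: Uncover$(x,J)$**

1. Test $J$. If it is low, return nothing.
2. Test $[n]$. If it is high, let $F=[n]$ and $\mu^-=0$.
3. Otherwise, use binary search to find $i$ such that $F=J\cup[i-1]$ was declared high and $F'=J\cup[i]$ was declared low. Collect the label $-\sigma$ from $F'$, and let $\mu^-$ be the mean of the vectors $\bar y$ collected.
4. Collect the label $\sigma$ from $F$, and let $\mu^+$ be the mean of the vectors $\bar y$ collected. Run Enclose on their restrictions to $F$, obtaining $Z\subseteq\mathbb R^F$.
5. Return $(F,\ \sigma(\mu^+-\mu^-),\ Z)$.

**Algorithm 3: NewCut$(g,x,J_1,\dots,J_T)$**

1. Run Uncover$(x,J_t)$ for all $t$. Let $\mathcal T$ be the set of indices for which it returns a triple $(F_t,z_t,Z_t)$.
2. Let $z=\frac4n\sigma\bar x+\frac1T\sum_{t\in\mathcal T}z_t$.
3. For $t\in\mathcal T$, let $G_t$ consist of the elements of $F_t$ that lie in no earlier $F_{t'}$. Let $G_0$ consist of the remaining elements of $\{0,\dots,n\}$.
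4. Let $Z$ be the direct sum of $\mathbb R^{G_0}$ and the spaces $\{a_{G_t}:a\in Z_t\}$ for $t\in\mathcal T$.
5. Abort if (C1) fails. Otherwise return $(z,Z)$.

**Proof of Theorem 3.** There are $O(T\log n)$ tests and at most $2T$ collections. This gives $O(nL^5)$ draws and queries, as well as the stated running time.

By (W2), each draw aborts with probability at most $\tau$. By Hoeffding's inequality, each test estimates $p_x(F)$ with error below $1/32$, except with probability $\tau$. If all tests do so, high sets have $p_x(F)\ge1/16$ and low sets have $p_x(F)<1/8$.

Each collected label therefore occupies at least $1/16$ of its cell. By the Chernoff bound, a collection finds too few points with probability at most $e^{-M/2}\le\tau$. By (W2), the collected points are independent and uniform on a set of density at least $\tau/16\ge e^{-2L}$ in the released coordinates. So Lemma 4 applies to every collection. Except with probability $O(nL^5\tau)$, all these events and all conclusions of Lemma 4 hold. We assume so and verify the three conditions.

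*(C1).* Suppose $z_t$ comes from step 2 of Uncover. Then $z_t=\sigma\mu^+$ and all of $[n]$ is released, so $\|z_t\|\le1+O(\sqrt L)$. Suppose instead that it comes from step 3. Then $\mu^+$ and $\mu^-$ agree outside $F'$, and $|F'\setminus F|\le1$. Thus
$$\|z_t\|\le\|\mu^+_F\|+1+\|\mu^-_{F'}\|=O(\sqrt L).$$
Since $\|\frac4n\bar x\|\le4$, we get $\|z\|=O(\sqrt L)$. Every block with $p_x(J_t)\ge1/8$ is declared high, and $F_t\supseteq J_t$. So (W3) gives $|G_0|\le16K+1$, and $\dim Z\le|G_0|+O(TL)=O(L^3)$. We let $R$ and $d$ be these two bounds.

*(C2).* Let $s=s(x)$. In the case of step 2, (2) and (3) give $g\cdot z_t\le s/n$. In the case of step 3, both $g\cdot\mu^+$ and $g\cdot\mu^-$ are within $s/n$ of $g\cdot\bar x$, so $g\cdot z_t\le2s/n$. Using (2) and (3) again,
$$g\cdot z\le\frac{2s-4|g\cdot\bar x|}n\le\frac{2\zeta}n\le\zeta.$$
Let $m_t$ be the average of $|w\cdot\bar y|$ over the points collected in step 4 of call $t$. These points have label $\sigma$, and the points collected in step 3 have label $-\sigma$. Hence $w\cdot z_t\ge m_t$. By (W1),
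$$w\cdot z\ge4\zeta+\frac1T\sum_{t\in\mathcal T}m_t\ge4\zeta.\tag{6}$$

*(C3).* Apply part 2 of Lemma 4 with $a=w_{F_t}$ and $a_0=w_0+\sum_{i\in[n]\setminus F_t}w_ix_i$. It gives $\mathrm{dist}(w_{F_t},Z_t)\le O(L^2)(\zeta+m_t)$. Restricting to $G_t$ does not increase distances. By (6),
$$\mathrm{dist}(w,Z)\le O(L^2)\sum_{t\in\mathcal T}(\zeta+m_t)\le O(L^2T)\,w\cdot z.$$
We let $\Lambda=O(L^2T)=O(L^4)$ be this factor. ∎

## C Algorithms and Proofs of Section 5

We use the basic fact behind the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). In dimension $k$, the intersection of an ellipsoid with a halfspace whose boundary passes through its center lies in an explicitly computable ellipsoid of at most $e^{-1/(2k+2)}$ times the volume. We call this replacement *shrinking to* the halfspace.

**Algorithm 4: LearnHalfspace**

Start with $V=\mathrm{span}\{(1,0,\dots,0)\}$ and run the following phase $P$ times.

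1. Let $E$ be the unit ball of $V$.
2. Repeat $N$ times, with $g$ denoting the center of $E$:
   - (a) If $\|g\|>1$, shrink $E$ to $\{b:b\cdot g\le g\cdot g\}$ and go to the next repetition.
   - (b) Draw fresh blocks $J_1,\dots,J_T$ and $\lceil L/\varepsilon\rceil$ fresh examples. If $h_g$ labels all the examples correctly, output $h_g$ and stop.
   - (c) Run NewCut on the first counterexample and store the resulting pair $(z,Z)$.
   - (d) If $\Pi_Vz=0$, go to step 3. Otherwise shrink $E$ to $\{b:b\cdot z\ge g\cdot z\}$.
3. For the pairs $(z_j,Z_j)$ stored in this phase, find convex weights $\lambda_j$ that minimize $\|\Pi_Vz^*\|$, where $z^*=\sum_j\lambda_jz_j$.
4. Draw $j$ with probability $\lambda_j$, and replace $V$ by $V+\mathrm{span}(z^*)+Z_j$.

The algorithm stops and fails if NewCut aborts or if all $P$ phases end without an output. NewCut enforces (C1), so $\dim V\le D$ at all times.

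**Proof of Lemma 6.** The first center is $0$, so at least one pair is stored. Let $v$ be the point of least norm in the convex hull of the vectors $\Pi_Vz_j$. Assume for contradiction that $\|v\|>2\zeta$. Then the loop ran all $N$ times, and the unit vector $a=v/\|v\|\in V$ satisfies $a\cdot z_j>2\zeta$ for all $j$.

Let $B$ be the ball in $V$ with center $3a/4$ and radius $\varrho=\zeta/(2R)\le1/4$. Every $b\in B$ has $\|b\|\le1$ and
$$b\cdot z_j\ge3\zeta/2-\varrho R=\zeta\qquad\text{for all }j.$$
So $B$ lies in the initial ellipsoid and in every halfspace used in step 2(a). By (C2), it also lies in every halfspace used in step 2(d). Hence the final ellipsoid has at least $\varrho^D$ times the initial volume. But $N$ shrinking steps leave at most $e^{-N/(4D)}<\varrho^D$ times that volume, a contradiction. ∎

**Proof of Lemma 7.** Let $u=w-\Pi_Vw$ and $r=\|u\|=\mathrm{dist}(w,V)$. By (C1) and (C2), $\|z^*\|\le R$ and $w\cdot z^*\ge4\zeta$. Since $\|w\|\le1$, Lemma 6 gives $\Pi_Vw\cdot z^*\le2\zeta$. Therefore
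$$u\cdot z^*\ge\tfrac12\,w\cdot z^*\ge2\zeta.\tag{7}$$
This implies $r\ge2\zeta/R$. For the second claim we distinguish two cases.

**Case 1:** $w\cdot z^*\ge r/(4\Lambda)$. By (7), $u\cdot z^*\ge r/(8\Lambda)$. Since $V'$ contains $V$ and $z^*$,
$$\mathrm{dist}(w,V')^2\le\min_{\theta\in\mathbb R}\|u-\theta z^*\|^2=r^2-\frac{(u\cdot z^*)^2}{\|z^*\|^2}\le(1-2\alpha)r^2\le(1-\alpha)^2r^2.$$

**Case 2:** $w\cdot z^*<r/(4\Lambda)$. Since $V'$ contains the sampled subspace, (C3) gives
$$\mathbb E[\mathrm{dist}(w,V')]\le\sum_j\lambda_j\,\mathrm{dist}(w,Z_j)\le\Lambda\,w\cdot z^*<r/4\le(1-\alpha)r.\qquad∎$$

**Proof of Theorem 5.** We have $1/\alpha=O(L^9)$ and $\ln(1/\zeta)=O(L^3)$. Hence $P=O(L^{12})$, $D=O(L^{15})$ and $N=O(L^{33})$, and at most $PN=O(L^{45})$ hypotheses are tested. This gives $O(L^{46}/\varepsilon)$ examples and $O(nL^{50})$ queries. The running time follows from Theorem 3 and $1/\tau=\mathrm{poly}(n\kappa/(\varepsilon\delta))$.

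Condition on the history before an execution of step 2(b), which fixes $g$. We bound three bad events.

- The hypothesis has error above $\varepsilon$ and is output. This has probability at most $(1-\varepsilon)^{L/\varepsilon}\le\tau$.
- Some example is not regular. By Lemma 2 and smoothness, this has probability $O(\kappa n^2L^6\tau/\varepsilon)$.
- NewCut receives a witness and does not return a cut. By Theorem 3, this has probability $O(nL^5\tau)$.

If no bad event ever occurs, then either the algorithm outputs a good halfspace or all $P$ phases are complete.

Let $\mathcal E_i$ be the event that the first $i$ phases are complete. Let $r_i$ be $\mathrm{dist}(w,V)$ after $i$ phases if $\mathcal E_i$ holds, and $0$ otherwise. We have $r_0\le1$, and Lemma 7 gives $\mathbb E[r_i]\le(1-\alpha)^i$. The same lemma shows that $\mathcal E_P$ implies $r_{P-1}\ge2\zeta/R$. By Markov's inequality,
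$$\Pr[\mathcal E_P]\le\frac R{2\zeta}(1-\alpha)^{P-1}\le\tau.$$
The total failure probability is thus $O(\kappa n^2L^{51}e^{-L}/\varepsilon)$. This is at most $\delta$ when $C_0$ is large enough. ∎

## D Proofs of Section 6

In both theorems the distribution is known, so examples can be simulated by queries. We draw the target uniformly from a finite family. By averaging, it suffices to consider a deterministic learner that makes at most $q$ queries and succeeds on at least $2/3$ of the family.

**Proof of Theorem 8.** Let $k\le n-1$ be the largest integer with $2^{-k}>\varepsilon$. Then $2^k\ge1/(2\varepsilon)$. The halfspace $f_a$ in (1) differs from $x_n$ exactly when $x_i=a_ix_n$ for all $i\le k$. These $2^k$ sets partition the cube. So any two targets disagree with probability $2^{1-k}>2\varepsilon$, and no hypothesis is good for both.

An answer different from $x_n$ determines $a$, so the learner has at most $q+1$ possible transcripts. Hence $q+1\ge\frac23\,2^k$, and $q=\Omega(1/\varepsilon)$.

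For the other term, let $m\in\{n-1,n\}$ be odd. A random choice yields $2^{\Omega(n)}$ vectors $a\in\{-1,1\}^m$ with pairwise Hamming distances in $[m/3,2m/3]$. Consider the targets $\mathrm{sign}(\sum_{i\le m}a_ix_i)$. Two of them disagree exactly when the signed sum over the coordinates where their vectors differ exceeds, in absolute value, the signed sum over the remaining coordinates.

By the central limit theorem, this has probability at least an absolute constant, which exceeds $2\varepsilon_0$ for small $\varepsilon_0$. Again no hypothesis is good for two targets. There are at most $2^q$ transcripts, so $q=\Omega(n)$. ∎

**Proof of Theorem 9.** Apply an affine change of variables so that the coordinates take values in $\{0,1\}$. Let $k=\lfloor\log_2(1/(2\varepsilon))\rfloor$ and $b=\lfloor n/(2k+1)\rfloor\ge1$. For $j\in[b]$, group $j$ has coordinates $s_j$ and $y_{ji},y'_{ji}$ for $i\in[k]$. Let $X$ be the set of points that are zero on all unused coordinates and satisfy
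$$\sum_js_j=1,\qquad y_{ji}+y'_{ji}=s_j\quad\text{for all }j,i.$$
A point of $X$ is specified by its active group $j$ and a string $y_j\in\{0,1\}^k$. The distribution is uniform on these $b2^k$ points.

Write the defining equations as $\phi_0=\phi_1=\dots=0$, where each $\phi_\ell$ is an integer affine form of absolute value at most $n$ on the cube. The form $\Phi=\sum_\ell(2n)^\ell\phi_\ell$ vanishes on the cube exactly at the points of $X$. For $a_1,\dots,a_b\in\{0,1\}^k$, consider the target
$$\mathrm{sign}\Big(n\Phi+\sum_{j,i}\big(a_{ji}y_{ji}+(1-a_{ji})y'_{ji}\big)-k+\tfrac12\Big).$$
Outside $X$ the term $n\Phi$ determines the sign, so queries there reveal nothing. Inside $X$, group $j$ has exactly one positive point, namely $y_j=a_j$.

A good hypothesis errs on at most $\varepsilon b2^k\le b/2$ points of $X$, so it is exactly right on at least $b/2$ groups. Extend the learner by at most $b$ queries, asking in each group for one point that the hypothesis labels positive, if there is one. The extended learner queries at least $\frac23\cdot\frac b2=b/3$ distinct positive points of $X$ in expectation.

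On the other hand, the strings $a_j$ are independent and uniform. Each of the first $2^{k-1}$ queries to a group discovers its positive point with conditional probability at most $2^{1-k}$. At most $(q+b)2^{1-k}$ groups receive more queries than that. So the expected number of discovered points is at most $4(q+b)2^{-k}$. It follows that
$$q\ge b\Big(\frac{2^k}{12}-1\Big)=\Omega\Big(\frac n{\varepsilon\log(1/\varepsilon)}\Big).\qquad∎$$
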